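# Learning from another agency's decisions: Regret bounds for pipelines and panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive policing and recidivism prediction can each be solved with $O(\sqrt T)$ regret. But recidivism is measured by rearrest, so a parole board's labels are produced by police patrols. We ask which regret guarantees several agencies can have at once, when each answers for its own loss and the feedback depends on all of their actions.

We answer this question for every finite partial monitoring game against an adaptive adversary, up to a factor $O(\log^3T)$. The answer depends on whether the agencies share a coin or randomize privately. For police and parole board, the frontier is $R_{\rm police}R_{\rm board}^2\approx T^2$. With private coins, the four classical rates of partial monitoring give way to an infinite family, which we determine exactly. Its nonzero members begin $T^{1/2},T^{4/7},T^{3/5},T^{8/13},\dots$

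**Keywords:** Partial monitoring, shared randomness, predictive policing, recidivism prediction

## 1. Introduction

A learner with limited feedback must sometimes take an action it believes to be inferior, in order to see what happens. The usual theory assumes that the party who pays for this exploration is the party who benefits from it.

In criminal justice this assumption fails. Ensign et al. (2018) modeled predictive policing and recidivism prediction as two separate partial monitoring games and obtained $O(\sqrt T)$ regret for each. Yet a parole board learns that a release was a mistake only if an officer is there to make the arrest, and the police are judged on a different objective.

**The problems** Two examples guide the paper.

**Definition 1 (Pipeline)** *The police allocate officers to regions, and a board decides whether to release an inmate. A re-offense is recorded only if it occurs in a patrolled region. Keep the regret of both agencies small.*

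**Definition 2 (Panel)** *Each of $n$ judges votes on a release and is scored on that vote. The inmate is released, and the outcome observed, only if at least $r$ judges vote in favor. Keep the regret of every judge small.*

**Contributions.** We treat both problems as partial monitoring with several agencies. Given a target average regret $\rho_j$ for each agency, we define an explicit *critical horizon* $T^*(\rho)$. Below it the targets cannot be met, up to constants (Theorem 4). Above it they can, up to a factor $O(\log^3T)$ (Theorem 9). No non-degeneracy assumption is needed.

We then find all minimax rates for the largest of the agencies' regrets (Theorem 11). With a shared coin, the nontrivial exponents are the classical $1/2$ and $2/3$. With private coins they are exactly the numbers $1-1/\kappa$ with
$$\kappa=m+2-\frac{2i}{r},\qquad m,i,r\in\mathbb Z,\quad 0\le i\le m,\quad r\ge\max(3,i+1).\tag{1}$$

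In the pipeline, a police force with $O(\sqrt T)$ regret forces regret $\Omega(T^{3/4})$ on the board (Theorem 12). A panel of like-minded judges with private coins has regret $\tilde\Theta(T^{\max(1/2,\,1-1/r)})$ (Theorem 13).

## 2. Related Work

With one learner, a finite partial monitoring game has minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a,b). Up to logarithms, this is the one-agency case of our results. From that work we take the cell decomposition, monotone paths between cells, and two-point lower bounds. Lattimore (2022) obtains other exponents by changing the model in different ways: every exponent in $[1/2,1]$ with infinitely many outcomes, and $4/7$ under Rustichini's notion of regret.

The closest multi-agent work we know is by Hou (2024), who studies jobs passing through $L$ stages, where upstream agents must "educate" downstream ones. Hou proves an $O(T^{L/(L+1)})$ upper bound, and an $\Omega(T^{(L-1)/L})$ lower bound for a restricted class of policies. That model has one common loss and hides actions between stages, so neither set of results implies the other. Foster et al. (2023) relate equilibrium learning to partial monitoring. In multiplayer bandits without shared randomness, an adaptive adversary can force linear regret (Bubeck et al., 2020), whereas square-root regret is possible against an oblivious one (Gan, 2026).

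Trade-offs between two objectives are known in particular bandit problems (Agarwal et al., 2023; Simchi-Levi and Wang, 2023). Our two-agency pipeline bound has the same mechanism as the latter's trade-off between regret and estimation error. We know of no earlier classification for several agencies.

Our algorithm responds to a common forecast. This idea appears in partial monitoring in Perchet (2011), and for many fully informed decision makers in Noarov et al. (2023). We choose the forecast by the fixed-point method of defensive forecasting (Kakade and Foster, 2004; Vovk et al., 2005; Foster and Hart, 2021), and explore by inverse gap weighting (Abe and Long, 1999). The new difficulty is that product distributions do not form a convex set, so joint exploration cannot simply be mixed into a strategy.

## 3. Background

In partial monitoring, a learner picks an action while an adversary picks an outcome. The pair determines a hidden loss and a visible feedback symbol. We recall the two games of Ensign et al. (2018).

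In *predictive policing*, an action $\mathbf w$ distributes $k$ officers among $d$ regions, and an outcome $\mathbf o$ lists the crime in each. The feedback is $(\min(w_i,o_i))_i$. The loss is the uncaught crime
$$L(\mathbf w,\mathbf o)=\sum_i o_i-\sum_i\min(w_i,o_i).$$
As they observed, only an observable part of this loss affects regret. In particular we may take $o_i\le k$.

In *recidivism prediction*, the actions are `keep` and `release`, the outcomes are crime and no crime, and a wrong decision costs $1$. The outcome is seen only after a release.

**Notation** Throughout, $K$ and $c$ denote positive constants that depend only on the game and may change between occurrences. The notation $\tilde\Theta$ allows a factor $O(\log^3T)$ between lower and upper bounds.

## 4. Modeling Several Agencies

There are $n$ agencies and a finite outcome set $Y$. Let $\Delta$ be the simplex of distributions on $Y$, and identify outcomes with its vertices. Agency $j$ has a finite action set $A_j$, and each $b\in A_j$ has a loss vector $\ell_j(b)\in[0,1]^Y$. A joint action $a\in A=\prod_jA_j$ and an outcome $y$ produce the feedback $H(a,y)$.

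The *record* lists all past joint actions and feedback, and is visible to everyone. In round $t$ the adversary chooses $y_t$, possibly at random and depending on the past. The agencies simultaneously draw $a_t$ from a distribution $\pi_t$ determined by the record. The regret of agency $j$ is
$$R_j=\mathbb E\Big[\sum_{t\le T}\ell_j(a_{t,j})\cdot y_t-\min_{b\in A_j}\sum_{t\le T}\ell_j(b)\cdot y_t\Big].$$

The agencies know the game and $T$, and agree on a strategy in advance. With a **shared coin**, $\pi_t$ is arbitrary. With **private coins**, $\pi_t$ must be the product of its marginals $\pi_{t,j}$. This covers all strategies in which each agency acts on the record and its own secret seed. Indeed, the seeds consistent with a record form a product set, so they remain independent given the record.

**Cells and borders** Write
$$\operatorname{gap}_j(b,p)=\ell_j(b)\cdot p-\min_{b'}\ell_j(b')\cdot p.$$
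The *cells* are the maximal full-dimensional regions of $\Delta$ on which the concave function $\sum_j\min_b\ell_j(b)\cdot p$ is linear. They form a polyhedral subdivision of $\Delta$. On a cell $C$, each agency has an action $b_j^C$ that is optimal throughout. We denote its loss vector by $\ell_j^C$. With only one cell, these actions give zero regret, so we assume there are $M\ge2$ cells.

A *border* is an ordered pair $e=(C,C')$ of cells sharing a facet, and we say that it *leaves* $C$. Its normal $h_e\in\mathbb R^Y$ vanishes on $C\cap C'$, is nonnegative on $C$, and has $\|h_e\|_\infty=1$. Every linear function vanishing on $C\cap C'$ is a multiple of $h_e$. Therefore
$$\ell_j^{C'}-\ell_j^C=\theta_{e,j}h_e,\qquad\theta_{e,j}\ge0.\tag{2}$$
Agency $j$ is *involved* in $e$ if $\theta_{e,j}>0$. At least one agency is involved.

The cell $C$ consists of the $p\in\Delta$ with $h_e\cdot p\ge0$ for all $e$ leaving $C$. By Farkas' lemma, $\ell_j(b)-\ell_j^C$ is a nonnegative combination of these $h_e$ plus a nonnegative vector. Hence
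$$\operatorname{gap}_j(b_j^C,q)\le K\max_{e\text{ leaving }C}(-h_e\cdot q)_+\qquad(q\in\Delta).\tag{3}$$

At a border $e=(C,C')$, we call an action $b\in A_j$

- *free* if it is optimal throughout $C$, that is, $\ell_j(b)=\ell_j^C$;
- *marginal* if it is optimal throughout $C\cap C'$ but is not free;
- *costly* otherwise.

For a marginal action, $\ell_j(b)-\ell_j^C$ is a positive multiple of $h_e$. It therefore beats $b_j^C$ inside $C'$, so $j$ is involved.

A set $F\subseteq A$ *resolves* $e$ if there is a function $f$ such that
$$h_e(y)=\sum_{a\in F}f(a,H(a,y))\qquad\text{for all }y\in Y.\tag{4}$$

**The critical horizon** Suppose outcomes come from a point of $C$ at distance $g$ from the border. Confirming this takes about $1/g^2$ informative rounds. The next definition measures how often the agencies can afford such a round.

**Definition 3 (Critical horizon)** *Let $\rho\in(0,1]^n$, and let $\rho_e$ be the least $\rho_j$ among the agencies involved in $e$. For $g\in[\rho_e,1]$, put*
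$$\gamma_j(b)=\begin{cases}1&b\text{ free},\\ \min(1,\rho_j/g)&b\text{ marginal},\\ \rho_j&b\text{ costly},\end{cases}\qquad\quad \gamma(a)=\begin{cases}\min_j\gamma_j(a_j)&\text{shared coin},\\ \prod_j\gamma_j(a_j)&\text{private coins}.\end{cases}$$
*Let $\Gamma(e,g)$ be the maximum of $\min_{a\in F}\gamma(a)$ over sets $F$ resolving $e$, or $0$ if there is none. Define*
$$T^*(\rho)=\max_e\ \max_{\rho_e\le g\le1}\ \frac1{g^2\,\Gamma(e,g)}.$$

**An Illustration.** Three judges have the recidivism loss and release only by unanimous vote. A fourth agency, an investigator, can reveal the outcome at unit cost. Take private coins and a common target $\rho$. At the border leaving the cell where `keep` is optimal,
$$\Gamma(e,g)=\max\big(\rho,(\rho/g)^3\big).$$
The worst distance is $g=\rho^{2/3}$, and $T^*=\rho^{-7/3}$. This corresponds to regret $T^{4/7}$. Either source of feedback alone gives $T^{2/3}$, while a shared coin gives $T^{1/2}$.

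## 5. A Lower Bound

Agencies with private coins could try to explore together on a prearranged schedule. The adversary defeats this by hiding its deviation on exactly those rounds.

**Theorem 4** *There is a constant $\eta>0$, depending only on the game, with the following property in either coin model. If $T\le\eta T^*(\rho)$, then for every strategy there are an adversary and an agency $j$ with $R_j>\eta\rho_jT$.*

**Proof** Fix $e=(C,C')$ and $g$ attaining $T^*$, and write $\Gamma=\Gamma(e,g)$. The set $F^+=\{a:\gamma(a)>\Gamma\}$ does not resolve $e$, and $h_e$ is not constant. So there is a vector $v$ with $h_e\cdot v=1$ that is orthogonal to the constants and to every function $y\mapsto\mathbf 1[H(a,y)=\sigma]$ with $a\in F^+$. There are finitely many pairs $(e,F^+)$, so we may take $\|v\|\le K$.

Fix $u$ in the relative interior of $C\cap C'$. It is interior to $\Delta$, and all costly actions have positive gap there. Put $p^\pm=u\pm\epsilon gv$. For a small enough constant $\epsilon$:

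- $p^+\in C$, $p^-\in C'$, and $\mathrm{KL}(p^+\|p^-)\le Kg^2$;
- at $p^+$, costly actions have gap at least $c$ and marginal actions have gap at least $cg$.

Suppose a strategy has $R_j\le\eta\rho_jT$ for all agencies and all adversaries. Call round $t$ *quiet* if
$$\sum_b\pi_{t,j}(b)\operatorname{gap}_j(b,p^+)\le\sqrt\eta\,\rho_j\qquad\text{for every }j,$$
and *loud* otherwise. The record determines which is the case. For small $\eta$, a quiet round has $\pi_{t,j}(b)\le\gamma_j(b)$ for all $j,b$. It therefore has $\pi_t(a)\le\gamma(a)$ in either coin model.

The first adversary always samples from $p^+$. By Markov's inequality, the expected fraction of loud rounds against it is at most $n\sqrt\eta$.

The second adversary samples from $p^-$ in quiet rounds and from $p^+$ in loud rounds. The two feedback distributions differ only when the round is quiet and $a_t\notin F^+$. In a quiet round the latter event has probability at most $|A|\Gamma$. By the chain rule, the divergence between the two laws of the record is at most
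$$KT\Gamma g^2=KT/T^*\le K\eta.$$
By Pinsker's inequality, for small $\eta$ the expected fraction of loud rounds against the second adversary is at most $1/6$.

Take an involved agency $j$ with $\rho_j=\rho_e\le g$, and compare it with $b_j^{C'}$. In a quiet round it plays a free action with probability at least $1/2$, again for small $\eta$. Since $b_j^{C'}$ is optimal at $p^-$, (2) shows that its expected excess loss is at least $\theta_{e,j}\epsilon g/2$. In a loud round the expected excess is at least $-\theta_{e,j}\epsilon g$. Thus
$$R_j\ge\theta_{e,j}\,\epsilon gT\Big(\frac5{12}-\frac16\Big)\ge c\rho_jT.$$
This is a contradiction once $\eta<c$. ∎

## 6. An Algorithm for Several Agencies

Assume throughout this section that $T\ge3$, that $T\ge T^*(\rho)$, and that every $\rho_j\ge T^{-1/2}$.

In each round the agencies compute a common forecast $p\in\Delta$ from the record. They mostly play actions that are nearly optimal at $p$, and they explore each nearby border at a rate governed by
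$$g_e(p)=\max(\rho_e,\ h_e\cdot p).$$
The forecast will be a fixed point, so the marginals must be continuous in $p$.

### 6.1. Weighting the cells

With private coins, playing a cell's actions with small probability makes its borders very hard to observe. We therefore switch cells on in layers. Put
$$\delta_C(p)=\sum_j\operatorname{gap}_j(b_j^C,p)/\rho_j.$$
For $e=(C,C')$, equation (2) gives
$$\delta_{C'}(p)-\delta_C(p)=\vartheta_e\,h_e\cdot p,\qquad\text{where }\ \frac c{\rho_e}\le\vartheta_e=\sum_j\frac{\theta_{e,j}}{\rho_j}\le\frac K{\rho_e}.\tag{5}$$
A *path* is a sequence of distinct cells in which consecutive cells share a facet.

**Lemma 5** *There are continuous functions $\lambda_C:\Delta\to[0,1]$ with the following properties at every $p$. Call $C$ active if $\lambda_C>0$, and full if $\lambda_C=1$.*

*(a) If $\delta_C\le1$, then $C$ is full. If $C$ is active, then $\delta_C\le2M+1$. Every border between active cells has $g_e\le K\rho_e$.*

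*(b) From any full cell to any active cell there is a path whose cells, except possibly the last, are full.*

*(c) If $C,C'$ are active, then $\ell_j^C-\ell_j^{C'}$ is a combination, with coefficients in $[-K,K]$, of normals $h_e$ of borders that leave full cells and have $g_e\le K\rho_j$.*

**Proof** Let $\chi_C$ be the minimum of
$$3M\delta_{C_0}+\sum_{i=1}^s(1+\delta_{C_i})$$
over paths $C_0,\dots,C_s=C$ with $s\ge0$. Set $\lambda_C=\min(1,(2M+1-\chi_C)_+)$. This is continuous in $p$.

If $p\notin C$, some border leaving $C$ has $h_e\cdot p<0$, and crossing it decreases $\delta$ by (5). So every cell has a path of decreasing $\delta$ to a cell containing $p$, where $\delta=0$. If $\delta_C\le1$, the reversed path shows that $\chi_C\le2M$, so $C$ is full. The rest of (a) follows from $\delta_C\le\chi_C$ and (5).

The cells containing $p$ are connected to one another by paths among themselves, as one sees by following generic segments near $p$. Together with the decreasing paths, this shows that the *core* $\{C:\delta_C\le1\}$ is connected.

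Now take an optimal path to an active cell $C$. Its first cell has $3M\delta_{C_0}<2M+1$, so it lies in the core. For $i<s$ we have $\chi_{C_i}\le\chi_C-1<2M$, so $C_i$ is full. Joining two such paths through the core proves (b).

For (c), sum (2) along paths from one full cell to $C$ and to $C'$. A border contributes only if $j$ is involved, and then $g_e\le K\rho_e\le K\rho_j$. ∎

For a border $e$ leaving $C$, write $\lambda_e=\lambda_C$. Let $\bar\pi_j(p)$ choose $b_j^C$ with probability proportional to $\lambda_C(p)$, and let $\bar\ell_j(p)$ be its loss vector.

### 6.2. Bounding regret by forecast errors

The next lemma bounds the regret of $\bar\pi_j$ by forecast errors along border normals. Its last term provides slack for borders far from the forecast.

**Lemma 6** *There is a constant $c_0>0$ with the following property. For each $j$ and $b\in A_j$ there are continuous functions $\mu_e:\Delta\to[-K,K]$, vanishing unless $\lambda_e>1/2$, such that for all $p,q\in\Delta$,*
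$$(\bar\ell_j(p)-\ell_j(b))\cdot q\le K\rho_j+\sum_e\mu_e(p)\,h_e\cdot(q-p)-c_0\sum_e|\mu_e(p)|\,g_e(p).\tag{6}$$

**Proof** First fix $p$. There are at most $M$ values $\delta_C(p)$, and the least is $0$. So there is a value $\tau\le1$ among them such that none lies in $(\tau,\tau+1/M)$. The cells in $\mathcal Q=\{C:\delta_C(p)\le\tau\}$ are full. By (5), every border from $\mathcal Q$ to its complement has $h_e\cdot p\ge c_0g_e(p)$, for a suitable $c_0$.

Let $E$ be the set of borders leaving full cells, and put
$$\varepsilon(q)=\sum_{e\in E}\big(|h_e\cdot(q-p)|-c_0g_e(p)\big)_+.$$
Given $q$, choose $C^*\in\mathcal Q$ minimizing $\delta_C(q)$. A border from $C^*$ into $\mathcal Q$ has $h_e\cdot q\ge0$, by (5). Any other border leaving $C^*$ has
$$h_e\cdot q\ge c_0g_e(p)-|h_e\cdot(q-p)|\ge-\varepsilon(q).$$
So (3) gives $(\ell_j^{C^*}-\ell_j(b))\cdot q\le K\varepsilon(q)$.

For every active $C$, Lemma 5(a) gives $(\ell_j^C-\ell_j^{C^*})\cdot p\le K\rho_j$, and Lemma 5(c) gives $(\ell_j^C-\ell_j^{C^*})\cdot(q-p)\le K\rho_j+K\varepsilon(q)$. Adding the three bounds and averaging over $C$,
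$$(\bar\ell_j(p)-\ell_j(b))\cdot q\le K\rho_j+K\varepsilon(q).$$

Now
$$K\varepsilon(q)=\max_{\mu\in[-K,K]^E}\ \sum_{e\in E}\big[\mu_eh_e\cdot(q-p)-c_0|\mu_e|g_e(p)\big].$$
The sum is concave in $\mu$ and affine in $q$. By the minimax theorem, a single $\mu$ supported on $E$ satisfies (6) for all $q$.

After doubling the term $K\rho_j$, the same $\mu$ works on a neighborhood of $p$. Shrink this neighborhood so that $\lambda_e>1/2$ on it for all $e\in E$. Cover $\Delta$ by finitely many such neighborhoods, and combine their vectors $\mu$ by a partition of unity. Concavity in $\mu$ preserves (6). ∎

For the pair $(j,b)$, write $v_{jb}=\sum_e\mu_eh_e$ and $s_{jb}=c_0\sum_e|\mu_e|g_e$. Note that $0\le s_{jb}\le K$.

### 6.3. Exploration

Let $\Lambda\ge1$ be a parameter. The constants below do not depend on it. Given past forecasts $p_1,\dots,p_{t-1}$, define the accumulated slack and the *boost* by
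$$S_{jb,t}=\Lambda\rho_jT+\sum_{u<t}s_{jb}(p_u),\qquad \beta_t(p)=\Lambda\Big(1+T\sum_{j,b}\frac{s_{jb}(p)}{S_{jb,t}}\Big).$$
The boost makes all agencies explore more while little slack has accumulated. Since $s\le K$ and $S\ge1$, we have $s/S\le K\log(1+s/S)$. Telescoping gives, for any sequence of forecasts,
$$\sum_t\frac{s_{jb}(p_t)}{S_{jb,t}}\le K\log T,\qquad\sum_t\beta_t(p_t)\le K\Lambda T\log T.\tag{7}$$

Fix $t$ and $p$, and write $\beta=\beta_t(p)$. Let $\omega_j(b)$ be the maximum over borders $e$ of
$$\begin{cases}\lambda_e&b\text{ free at }e,\\ \min(1,\ \beta\rho_j\lambda_e/g_e)&b\text{ marginal at }e,\\ 0&b\text{ costly at }e.\end{cases}$$
The marginal $\pi_j$ assigns mass
$$\frac{\omega_j(b)+\min(1,\beta\rho_j)}{2|A_j|}$$
to each $b$, and distributes the remaining mass according to $\bar\pi_j$.

With private coins, $\pi$ is the product of these marginals. With a shared coin, first assign mass $\min_j\pi_j(a_j)/|A|$ to each $a$, and then couple the remainders of the marginals arbitrarily.

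Define
$$v_j=\frac1{2|A_j|}\sum_b\omega_j(b)\big(\ell_j(b)-\bar\ell_j\big).$$
This is continuous in $p$, and coordinatewise
$$\ell_j(\pi_j)-\bar\ell_j\le v_j+\beta\rho_j.\tag{8}$$
For borders with $\lambda_e>0$, put
$$G_e=\min(1,g_e/\lambda_e)\in[\rho_e,1],\qquad V_e=1+TG_e^2/\beta.$$

**Lemma 7** *(a) If $\lambda_e>0$, there is an estimator $\hat h_e$, computed from $a\sim\pi$ and $H(a,y)$, such that for every $y$,*
$$\mathbb E\hat h_e=h_e(y),\qquad|\hat h_e|\le KV_e,\qquad\mathbb E\hat h_e^2\le KV_e.$$
*(b) We have $v_j\cdot p\le K\beta\rho_j$. Moreover, $v_j=\sum_{e:\lambda_e>0}\nu_eh_e$ with $|\nu_e|\le K\min(1,\beta\rho_j/G_e)$.*

**Proof** (a) Let $e$ leave $C$, and evaluate Definition 3 at $(e,G_e)$. We claim that
$$\pi_j(b)\ge c\min(1,\beta\gamma_j(b))\qquad\text{for all }j,b.\tag{9}$$
For costly actions this is immediate. For marginal actions it follows from $1/G_e=\max(1,\lambda_e/g_e)$. For free actions it is immediate if $C$ is full.

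If $b$ is free and $C$ is not full, Lemma 5 supplies a border $e'$ from a full cell into $C$ with $g_{e'}\le K\rho_{e'}$. Since $b$ is optimal on $C$, it is free or marginal at $e'$. In the marginal case $j$ is involved, so $\rho_{e'}\le\rho_j$. Either way $\omega_j(b)\ge c$, which proves (9).

It follows that $\pi(a)\ge c\min(1,\beta\gamma(a))$ in both coin models. For private coins this uses
$$\prod_j\min(1,\beta\gamma_j)\ge\min\Big(1,\beta\prod_j\gamma_j\Big).$$
To check this, note that either every factor is $1$, or one factor equals $\beta\gamma_j$ and each other factor is at least its own $\gamma_{j'}$.

Take a resolving set $F$ attaining $\Gamma(e,G_e)$, with a function $f$ from (4) fixed in advance for each pair $(e,F)$. Since $T\ge T^*$, every $a\in F$ has $\gamma(a)\ge1/(TG_e^2)$, and hence $1/\pi(a)\le KV_e$. The estimator
$$\hat h_e=\mathbf 1[a\in F]\,f(a,H(a,y))/\pi(a)$$
has the stated properties.

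(b) Suppose $\omega_j(b)>0$ is attained at a border $e$ leaving $C$, so that $C$ is active. Write
$$\ell_j(b)-\bar\ell_j=(\ell_j(b)-\ell_j^C)+(\ell_j^C-\bar\ell_j).$$
The first term is zero unless $b$ is marginal at $e$. In that case it is a bounded positive multiple of $h_e$, and
$$\omega_j(b)\le\min(1,\beta\rho_j/G_e),\qquad\omega_j(b)\,h_e\cdot p\le\beta\rho_j.$$
By Lemma 5, the second term has value at most $K\rho_j$ at $p$, and is a bounded combination of normals with $G_e=g_e\le K\rho_j$. Summing over $b$ and using $\beta\ge1$ gives both claims. ∎

### 6.4. Choosing the forecast

A *test* $\alpha$ is either a pair $(j,b)$ or an agency $j$. Each test has a vector $v_\alpha=\sum_e\nu_{\alpha,e}h_e$, with coefficients from Lemma 6 or Lemma 7(b). Each also has a scale $S_{\alpha,t}$. For pairs this was defined above, and for agencies we set $S_{j,t}=\Lambda\rho_jT$.

After round $t$, played with forecast $p_t$, compute
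$$\zeta_{\alpha,t}=\frac1{S_{\alpha,t}}\sum_e\nu_{\alpha,e}\,(\hat h_e-h_e\cdot p_t),\qquad W_{\alpha,t}=\sum_{u\le t}\zeta_{\alpha,u}.$$
Let $\mathbb E_t$ condition on the past and on $y_t$, and let $v_{\alpha,t}$ be the test vector at $p_t$. Then
$$\mathbb E_t\zeta_{\alpha,t}=v_{\alpha,t}\cdot(y_t-p_t)/S_{\alpha,t}.$$

It remains to specify $p_t$. Put $\xi=8\log T$ and
$$\Psi_t(p)=\sum_\alpha\sinh(\xi W_{\alpha,t-1})\,v_\alpha(p)/S_{\alpha,t}.$$
This is continuous in $p$. By Brouwer's theorem, the map sending $p$ to the Euclidean projection of $p+\Psi_t(p)$ onto $\Delta$ has a fixed point. Let $p_t$ be one, selected by a rule agreed in advance. Then $\Psi_t(p_t)\cdot(q-p_t)\le0$ for every $q\in\Delta$. Whatever $y_t$ is, we obtain
$$\sum_\alpha\sinh(\xi W_{\alpha,t-1})\,\mathbb E_t\zeta_{\alpha,t}\le0.\tag{10}$$

**Lemma 8** *Let $\Lambda=K_0\log^2T$ for a large enough constant $K_0$. With probability at least $1-K/T$, every test satisfies*
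$$\sum_{t\le T}v_{\alpha,t}\cdot(y_t-p_t)\le S_{\alpha,T}.$$

**Proof** We first bound the increments, dropping indices on $s$, $S$ and $\nu$.

For a test $(j,b)$, we have $G_e\le2g_e$ whenever $\nu_e\ne0$. So $|\nu_e|G_e\le Ks$. Since $\beta\ge\Lambda Ts/S$ and $G_e\le1$,
$$|\nu_e|V_e\le K+KS/\Lambda,\qquad\nu_e^2V_e\le K+KsS/\Lambda.$$
For a test $j$, Lemma 7(b) gives
$$|\nu_e|V_e\le K+K\rho_jT,\qquad\nu_e^2V_e\le K+K\beta\rho_j^2T.$$
Every scale is at least $\Lambda\rho_jT\ge\Lambda\sqrt T$. Using Lemma 7(a) and (7), we conclude that surely
$$|\zeta_{\alpha,t}|\le\frac K\Lambda,\qquad\sum_{t,\alpha}\mathbb E_t\zeta_{\alpha,t}^2\le\frac{K\log T}\Lambda.\tag{11}$$

Let $\Phi_t=\sum_\alpha\cosh(\xi W_{\alpha,t})$ and $\sigma_t=\sum_\alpha\mathbb E_t\zeta_{\alpha,t}^2$. For large $K_0$, (11) gives $\xi|\zeta_{\alpha,t}|\le1/2$ and $\xi^2\sum_t\sigma_t\le\log T$. For $|z|\le1$,
$$\cosh(x+z)\le(1+z^2)\cosh x+z\sinh x.$$
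Together with (10), this shows that $\Phi_t\exp(-\xi^2\sum_{u\le t}\sigma_u)$ is a nonnegative supermartingale. If some $|W_{\alpha,t}|\ge1/4$, its value is at least $e^{\xi/4}/(2T)=T/2$. By Ville's maximal inequality, the probability that this ever happens is at most $K/T$.

The same argument applies to the increments $\zeta_{\alpha,t}-\mathbb E_t\zeta_{\alpha,t}$, for which the analogue of (10) holds because they have mean zero. So with probability at least $1-K/T$, all the sums $\bar W_{\alpha,t}=\sum_{u\le t}\mathbb E_u\zeta_{\alpha,u}$ lie in $[-1/2,1/2]$. The scales are nondecreasing, so summation by parts gives
$$\sum_tv_{\alpha,t}\cdot(y_t-p_t)=S_{\alpha,T}\bar W_{\alpha,T}-\sum_{t<T}(S_{\alpha,t+1}-S_{\alpha,t})\bar W_{\alpha,t}\le S_{\alpha,T}.\qquad∎$$

**Theorem 9** *In either coin model, suppose $T\ge\max(3,T^*(\rho))$ and $\rho_j\ge T^{-1/2}$ for all $j$. Then there is a strategy that guarantees $R_j\le K\rho_jT\log^3T$ for every agency, against every adversary.*

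**Proof** Work on the event of Lemma 8. Sum (6) over $t$ with $p=p_t$ and $q=y_t$. The accumulated slack cancels, so for every $b$,
$$\sum_t(\bar\ell_j(p_t)-\ell_j(b))\cdot y_t\le K\rho_jT+S_{jb,T}-\sum_ts_{jb}(p_t)\le(K+\Lambda)\rho_jT.$$
By (8), Lemma 7(b) and (7),
$$\sum_t(\ell_j(\pi_{t,j})-\bar\ell_j(p_t))\cdot y_t\le K\rho_j\sum_t\beta_t(p_t)+S_{j,T}\le K\Lambda\rho_jT\log T.$$
Add these bounds, maximize over $b$, and take expectations. The complement of the event contributes at most $K$. ∎

## 7. The Possible Rates

With a shared coin, the condition $T\ge T^*$ takes a simple form.

**Lemma 10** *Suppose the coin is shared and all $\rho_j\ge T^{-1/2}$. Then $T\ge T^*(\rho)$ if and only if every border $e$ is resolved by the joint actions in which only agencies $j$ with $\rho_j\rho_e^2T\ge1$ take costly actions.*

**Proof** For each $g$, we need a resolving set all of whose components satisfy $\gamma_j(a_j)\ge1/(Tg^2)$. Free and marginal actions always qualify, because $Tg^2\ge1$ and $Tg\rho_j\ge1$. For costly actions the requirement is strictest at $g=\rho_e$. ∎

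Define the *minimax regret* as the infimum over strategies of the supremum over adversaries of $\max_jR_j$. It is zero if there is only one cell. If some border has no resolving set, it is $\Theta(T)$, by Theorem 4 with every $\rho_j=1$.

For the remaining games, let $m_e(a)$ and $r_e(a)$ count the costly and marginal components of $a$ at $e$. Put
$$\varphi_e(x)=2-2x+\min_{F\text{ resolving }e}\ \max_{a\in F}\big(m_e(a)+x\,r_e(a)\big),\qquad\kappa=\max_e\max_{0\le x\le1}\varphi_e(x).$$

**Theorem 11** *Suppose there are at least two cells and every border can be resolved.*

*(a) With a shared coin, the minimax regret is $\tilde\Theta(T^{1/2})$ if every border can be resolved without costly actions, and $\tilde\Theta(T^{2/3})$ otherwise.*

*(b) With private coins, it is $\tilde\Theta(T^{1-1/\kappa})$.*

*(c) The values of $\kappa$ that occur are exactly those in (1), and each occurs in a game with two outcomes. In particular, the exponents in $[1/2,2/3)$ are exactly*
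$$\frac{2r-2}{3r-2}\quad(r\ge2):\qquad\frac12,\ \frac47,\ \frac35,\ \frac8{13},\ \frac58,\ \dots$$

**Proof** Give all agencies the same target $\rho<1$ and substitute $g=\rho^{1-x}$. With private coins, $\gamma(a)=\rho^{m_e(a)+xr_e(a)}$, so $T^*=\rho^{-\kappa}$. Also $\kappa\ge\varphi_e(0)\ge2$. Theorem 9 with $\rho=T^{-1/\kappa}$ and Theorem 4 with $\rho=(\eta/T)^{1/\kappa}$ prove (b).

With a shared coin, $\gamma(a)=\rho$ if $a$ has a costly component, and $\gamma(a)\ge\rho/g$ otherwise. So $T^*$ is $\rho^{-2}$ or $\rho^{-3}$ in the two cases of (a), and the same argument applies.

For (c), note that $\varphi_e$ is continuous and piecewise linear. Each piece has the form $m+2+(r-2)x$ with nonnegative integers $m,r$. If the maximum is attained at an endpoint or on a horizontal piece, it is an integer, and has the form (1) with $i=0$.

Otherwise it is attained where a rising piece $(m',r')$ meets a falling piece $(m,r'')$. Then $r'\ge3$ and $r''\in\{0,1\}$. With $i=m-m'$, the meeting point is $x=i/(r'-r'')\in(0,1)$, and the value is $m+2-(2-r'')x$. This has the form (1), with $r=r'$ if $r''=0$ and with $r=2(r'-1)$ if $r''=1$.

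Conversely, take $m,i,r$ as in (1). Use $r$ judges with the recidivism loss and $m$ investigators, each of whom loses $1$ for working and $0$ for resting. Reveal the outcome if all investigators work, or if all judges vote `release` and the first $m-i$ investigators work. Otherwise reveal nothing. There are two cells, and a set resolves a border exactly when it contains a revealing action. At the border leaving the `keep` cell,
$$\varphi_e(x)=2-2x+\min(m,\ m-i+rx).$$
Its maximum is $m+2-2i/r$, attained at $x=i/r$. At the reverse border, $\varphi_e(x)=2-2x+m-i$, which is no larger.

Finally, $\kappa<3$ in (1) forces $m\le2$. The case $m=0$ gives $2$, the case $m=1$ gives $3-2/r$ with $r\ge3$, and the case $m=2$ gives only $8/3=3-2/6$. So these values are $\kappa=3-2/r$ with $r\ge2$. ∎

## 8. Policing and Parole

### 8.1. The pipeline

Fix $k\ge1$ officers and $d\ge2$ regions. An outcome is a pair $(\mathbf o,z)$. Here $\mathbf o\in\{0,\dots,k\}^d$ is the background crime, and $z\in\{0,\dots,d\}$ is the region where the inmate would re-offend, with $z=0$ meaning no re-offense.

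The police $P$ have loss $L(\mathbf w,\mathbf o)/(kd)$, and the board $B$ has the recidivism loss. The feedback consists of the caught crime and a rearrest bit. The bit is $1$ exactly when the inmate is released, $z\ne0$, and $w_z\ge1$.

We also consider adding a prosecutor $D$, who loses $1$ for pursuing the case and $0$ for dropping it. The bit then records reconviction, and additionally requires that the case be pursued.

**Theorem 12** *(a) In the two-agency pipeline, under either coin model, let $\sqrt T\le U_P,U_B\le T$. Guaranteeing $R_P\le U_P$ and $R_B\le U_B$ requires $U_PU_B^2\ge cT^2$. If $U_PU_B^2\ge T^2$, both guarantees are achievable up to a factor $O(\log^3T)$.*

*(b) With a prosecutor and a shared coin, regrets $(R_P,R_D,R_B)=(\sqrt T,\sqrt T,T^{3/4})$ are achievable up to a factor $O(\log^3T)$. With private coins, guaranteeing $R_P,R_D=O(\sqrt T)$ forces worst-case regret $R_B=\Omega(T)$.*

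**Proof** Police loss differences depend only on $\mathbf o$, and board loss differences only on $z$. Border normals are not constant, so each border involves exactly one agency.

At a police border, $h_e$ is proportional to the difference in caught crime between two allocations, one free and one marginal. These two resolve it, with every other agency playing a free action. So $\Gamma\ge\rho_P/g$, and the border contributes at most $\rho_P^{-2}$ to $T^*$.

At a board border, $h_e=\pm(1-2\sum_{i\ge1}\mathbf 1[z=i])$. It is resolved by the $d$ joint actions that release the inmate and send every officer to one region. So $\Gamma\ge\rho_P\rho_B/g$, and the border contributes at most $1/(\rho_P\rho_B^2)$.

For a matching bound, take a full-support distribution with $\Pr(z=0)=1/2$ under which $\mathbf o=(k,0,\dots,0)$ has probability close to $1$. It lies on a board border at which every allocation except $(k,0,\dots,0)$ is costly. That allocation cannot distinguish $z=0$ from $z=2$. So every resolving set uses a costly allocation, and $\Gamma\le\rho_P$. Taking $g=\rho_B$, we obtain
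$$\frac1{\rho_P\rho_B^2}\le T^*\le\max\Big(\frac1{\rho_P^2},\ \frac1{\rho_P\rho_B^2}\Big).$$
Part (a) follows from Theorem 9 with $\rho_j=U_j/T$ and Theorem 4 with $\rho_j=U_j/(\eta T)$. If some $U_j>\eta T$, the required inequality is immediate.

For (b), pursuing the case is costly at every border, and every set resolving a board border must use it. The same argument replaces $\rho_P\rho_B^2$ by $\min(\rho_P,\rho_D)\rho_B^2$ for a shared coin, and by $\rho_P\rho_D\rho_B^2$ for private coins. Theorem 9 gives the first claim. For the second, if $\rho_P,\rho_D=O(T^{-1/2})$, then $T\le\eta T^*$ already for a small constant $\rho_B$, and Theorem 4 applies. ∎

### 8.2. The panel

Give judge $j$ a leniency $\tau_j\in(0,1)$. A wrong vote to keep costs $\tau_j$, and a wrong vote to release costs $1-\tau_j$. The judge thus prefers release when the probability of crime is below $\tau_j$. Release requires $r$ votes, where $1\le r\le n$.

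**Theorem 13** *The minimax regret of the panel is $\tilde\Theta(T^\alpha)$, with $\alpha$ as follows.*

| Leniencies | Shared coin | Private coins |
|---|---|---|
| All equal | $1/2$ | $\max(1/2,\ 1-1/r)$ |
| All distinct | $1/2$ if $r=1$, otherwise $2/3$ | $1-1/(r+1)$ |

**Proof** With equal leniencies, no action is costly. The two borders have $\varphi_e(x)=2+(r-2)x$ and $\varphi_e(x)=2-2x$. So $\kappa=\max(2,r)$.

With distinct leniencies, each border involves one judge, whose vote to release is free or marginal. At most $r-1$ costly votes complete a release, so $\varphi_e(x)\le r+1-x$. At the most lenient judge's borders, $r-1$ costly votes are also necessary, so $\varphi_e(0)=r+1$. Hence $\kappa=r+1$, and costly actions are needed exactly when $r\ge2$. Now apply Theorem 11. ∎

**Policy Implications** These models are stylized and do not justify randomizing real parole decisions. They do show that guarantees proved for separate systems need not survive when the systems are connected. A patrol algorithm with optimal regret can deprive the board of labels precisely because it is optimal.

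Coordination matters in addition to budgets. When a label requires several agencies to depart from their preferred actions, a common lottery for selecting those cases can make the difference between sublinear and linear regret.

Finally, Ensign et al. (2018) suggest that variation among judges can supply exploration when each case goes to one judge. On a panel that needs several votes, Theorem 13 shows that such variation raises the worst-case regret.

## 9. Discussion

Our bounds treat the game as fixed. We have not optimized their dependence on the number of agencies, officers or regions, and a factor $\log^3T$ separates the upper and lower bounds. The algorithm solves a fixed-point problem in each round, and we make no claim of computational efficiency.

The private-coin lower bound uses an adversary that reads the same record as the agencies. It makes no claim about oblivious adversaries, and a secret channel between all the agencies would give them a shared coin. Two intermediate models remain open: one in which only some groups of agencies share coins, and one in which each agency sees only part of the record.
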